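# Limited Memory Meets Ill-Conditioning: Lower Bounds for Hypergradients and Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods can make the cost of a hypergradient nearly independent of the lower-level condition number $\kappa$, at the price of storing an $n\times n$ matrix. We show that nearly quadratic memory is necessary for this benefit, whatever the algorithm. Our main result concerns least-squares problems observed through independent samples. We construct problems on which every algorithm with $O(n^2/\kappa^3)$ bits of memory needs $\Omega(n\kappa^{1/3})$ samples to reach constant relative error, although $O(n\log\kappa)$ samples suffice with $\tilde O(n^2)$ bits. Thus $n^{2-\delta}$ bits force $\Omega(n^{1+\delta/9})$ samples. This establishes a polynomial tradeoff of the kind conjectured by Sharan, Sidford and Valiant, for Gaussian-mixture data with a small residual. Our second result concerns data that can be revisited. With polynomially subquadratic memory, the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is exactly optimal, even given arbitrary information saved from the lower-level solve, within a stated budget.

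## 1 Introduction

Bilevel optimization (BLO) underlies hyperparameter tuning, data reweighting and meta-learning. It is the problem

$$\min_x\ \Phi(x):=F(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^n}f(x,y),$$

where the lower-level (LL) objective $f$ is strongly convex in $y$, with condition number $\kappa$. The hypergradient is

$$\nabla\Phi=\nabla_xF-[\nabla^2_{xy}f]^Tu^*,\qquad u^*=A^{-1}d,\quad A=\nabla^2_{yy}f,\quad d=\nabla_yF, \tag{1}$$

with all derivatives taken at $(x,y^*(x))$. Computing it requires a forward solve for $y^*(x)$ and a backward solve for $u^*$.

SHINE (Ramzi et al., 2022) reuses the quasi-Newton pairs of the forward solve in the backward solve. Fang et al. (2025) develop this idea into qNBO and prove a convergence rate. Their analysis builds on the fact that BFGS becomes superlinear after $O(n\log\kappa)$ steps (Rodomanov and Nesterov, 2021). By then, the method holds order $n^2$ numbers. Fang et al. point to limited-memory and stochastic variants as natural extensions.

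It is not clear that such variants can keep the logarithmic dependence on $\kappa$. The difficulty is already present in linear regression. Sharan, Sidford and Valiant (2019) conjectured that an algorithm for ill-conditioned Gaussian regression needs either quadratic memory or $n\cdot\mathrm{poly}(\kappa)$ samples. We therefore ask: *can any algorithm obtain the insensitivity to conditioning of a second-order method without its memory?*

### 1.1 Main contributions

The answer is negative in the worst case. Our bounds count bits and place no restriction on how they are used.

- **Independent samples.** Algorithms with $O(n^2/\kappa^3)$ bits need $\Omega(n\kappa^{1/3})$ samples on problems that take $O(n\log\kappa)$ samples with $\tilde O(n^2)$ bits (Theorem 3.3). To our knowledge, this is the first polynomial memory–sample separation for linear regression of this kind.
- **Repeated passes.** Suppose the data form two shards, and each visit to a shard allows unlimited computation. With bounded memory, the best error after $T$ visits has order $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$ (Theorem 3.5).
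- **Shared curvature.** The second bound allows the algorithm to start from an arbitrary bounded record of the LL problem. Saved quasi-Newton pairs, recycled Krylov vectors and compact preconditioners therefore cannot improve the worst-case rate of a backward solve (Corollary C.2).

### 1.2 Additional related work

**Memory lower bounds.** Raz (2016) proved that learning parities needs quadratic memory or exponentially many samples. Sharan et al. (2019) showed that isotropic Gaussian regression with subquadratic memory needs $\Omega(n\log\log(1/\epsilon))$ samples to reach error $\epsilon$. Dagan et al. (2019) obtained quadratic space bounds for a single pass over a fixed dataset. Marsden et al. (2022) and Chen and Peng (2023) proved polynomial memory–query tradeoffs for nonsmooth convex optimization. Their oracles hide information through nonsmoothness, which least squares does not permit.

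**Communication and oracle lower bounds.** Arjevani and Shamir (2015) split the chain quadratic of Nesterov (2018) between two machines. They proved a $\sqrt\kappa$-type round bound under a structural restriction on the algorithm, and an unrestricted bound for one round. Condition-number lower bounds for BLO appear in Chen et al. (2026) and Pan and Yang (2026). These hold regardless of memory, so they do not distinguish limited-memory from full-memory methods.

**Techniques.** Both constructions are linear analogues of pointer chasing (Nisan and Wigderson, 1993). The bound on the Fisher information of a short message follows Barnes et al. (2020). We remove precomputed information by solving many instances at once, a standard device for advice lower bounds (Aaronson, 2005). The main new ingredients are the row-by-row potential of Lemmas B.3 and B.4 and the propagation estimate of Lemma B.6.

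## 2 Proposed framework

Our framework has three parts: a reduction and two random linear systems. In both systems, the first $\ell w$ coordinates form consecutive layers $I_0,\dots,I_{\ell-1}$ of width $w=\lfloor n/\ell\rfloor$. We write $y^j$ for the restriction of $y$ to $I_j$.

**Part 1: reduction to a linear system.** Take

$$f(x,y)=\tfrac12y^TAy-y^Tx,\qquad F(x,y)=\tfrac12\|x\|^2+d^Ty. \tag{2}$$

This is an instance of the quadratic case of Fang et al. (2025), and $\nabla\Phi(x)=x+u^*$. Hence $\|\nabla\Phi(x)\|\le\epsilon\|\nabla\Phi(0)\|$ holds exactly when $-x$ approximates $u^*$ with relative error $\epsilon$.

If $A=\mathbb E[aa^T]$ and $d=\mathbb E[ba]$, then $u^*$ also minimizes the regression risk $\mathbb E(b-a^Tu)^2$. In that case $f$ is the mean of the sampled losses $\frac12(a^Ty)^2-y^Tx$.

**Part 2: the Gaussian chain.** Given $\kappa$ and a noise level $\eta$, set

$$\ell=\lfloor(\kappa/1100)^{1/3}\rfloor,\qquad \sigma^2=\eta^2/\ell^3.$$

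Call a coordinate a *source* if it lies in $I_0$ or in no layer. For each other coordinate $i\in I_j$, draw an independent row $g_i\sim N(0,I_w)$, regarded as a vector supported on $I_{j-1}$. Let $G$ be the collection of these rows.

To generate a sample, draw $i$ uniformly from $\{1,\dots,n\}$ and return

$$(a,b)=\begin{cases}(e_i,\ 1)&\text{if $i$ is a source},\\[2pt] \big(e_i-(g_i+\sigma\xi)/\sqrt w,\ 0\big)&\text{otherwise}.\end{cases} \tag{3}$$

Here $\xi\sim N(0,I_w)$ is fresh and has the same support as $g_i$. The solution $u^*$ will be close to the vector $z$ defined by

$$z_i=1\ \text{ for sources},\qquad z_i=\langle g_i,z^{j-1}\rangle/\sqrt w\ \text{ for } i\in I_j,\ j\ge1. \tag{4}$$

An algorithm that stores the rows can evaluate (4) directly. We show that an algorithm with less memory must wait for rows to arrive in the right order.

**Part 3: the orthogonal chain.** Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and draw independent Haar matrices $U_1,\dots,U_{\ell-1}\in O(w)$. Define $A=A_1+A_2$ by

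$$y^TA_1y=\|y\|^2+\frac{\kappa-1}4\Big[(1-q)\|y^{\ell-1}\|^2+\sum_{j\text{ odd}}\|y^j-U_jy^{j-1}\|^2\Big],$$

$$y^TA_2y=\frac{\kappa-1}4\sum_{j\ge2\text{ even}}\|y^j-U_jy^{j-1}\|^2 .$$

Then $I\preceq A\preceq\kappa I$. Let $d$ be an independent uniform unit vector supported on $I_0$. Using $q+q^{-1}-2=4/(\kappa-1)$, substitution gives

$$(u^*)^j=\alpha q^j\,U_j\cdots U_1d^0,\qquad \alpha^{-1}=1+\tfrac14(\kappa-1)(1-q), \tag{5}$$

and $u^*$ vanishes outside the layers.

## 3 Theoretical analysis

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

### 3.1 Assumptions

All maps below are arbitrary measurable maps. They may depend on the time, the problem parameters, the vector $d$, and an unlimited independent random seed.

**Assumption 3.1 (sampling model).** The algorithm has a state of $S$ bits and reads $T$ independent samples $(a,b)$. Each new state is a function of the old state and the current sample. The output $\hat u\in\mathbb R^n$ is a function of the final state.

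**Assumption 3.2 (two-shard model).** Let $A=A_1+A_2$ with $A_1,A_2\succeq0$.

(i) Before $d$ is revealed, the algorithm computes an $S_0$-bit *record* from $(A_1,A_2)$.

(ii) It then makes $T$ visits, to $A_1$ at odd times and $A_2$ at even times. Each visit produces an $S$-bit message from the current shard, the record and all earlier messages.

(iii) The output $\hat u$ is a function of the record and the messages.

### 3.2 Complexity results

**Theorem 3.3 (sampling case).** *Let $C\le\kappa\le n$ and $0<\eta\le1/100$. There is a distribution over regression problems in $\mathbb R^n$, all with the same $d$ and all satisfying*

$$\lambda_{\max}(A)\le\kappa\,\lambda_{\min}(A),\qquad \mathbb E(b-a^Tu^*)^2\le66\,\eta^2\lambda_{\min}(A)\|u^*\|^2,$$

*for which the following hold under Assumption 3.1.*

*(i) Every algorithm with*

$$S\le c\,\eta^2n^2/\kappa^3\qquad\text{and}\qquad T\le c\,n\kappa^{1/3}$$

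*has $\|\hat u-u^*\|>\frac12\|u^*\|$ with probability at least $0.9$.*

*(ii) Some algorithm with $S=O(n^2\log(n/\eta))$ and $T=O(n\log(\kappa/\eta))$ has $\|\hat u-u^*\|\le8\eta\|u^*\|$ with probability at least $0.9$.*

**Remark 3.4.** By (2), part (i) applies to estimating one hypergradient, and also to halving the hypergradient norm. It covers momentum methods, stochastic L-BFGS, sketched Hessians and factored preconditioners. Samples kept for reuse count toward $S$.

We next allow much stronger access to the data and determine the exact rate.

**Theorem 3.5 (two-shard case).** *Let $\kappa>1$ and $T\ge1$, and suppose that*

$$n\le S\le c\,n^2/T^7,\qquad S\,S_0\le c\,n^3/T^{10}.$$

*On the orthogonal chain with $\ell=2T+2$, every algorithm satisfying Assumption 3.2 has*

$$\|\hat u-u^*\|\ge\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{T+1}\|u^*\|$$

*with probability at least $1/2$.*

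**Remark 3.6.** This rate is attained. Each visit can finish one product with $A$ and begin the next. Chebyshev iteration therefore reaches relative error $2q^T$ in $T$ visits, using $O(n)$ numbers and no record. Each step amplifies rounding errors by at most a constant factor. For $\kappa\ge9$, it follows that $O(T+\log(n\kappa))$ bits per number give error at most $3q^T$.

Appendix B.2 sketches the proof of Theorem 3.3. The complete proofs are in Appendices B.3 and B.4.

**Discussion on memory and complexity.** Fix $\delta\in(0,1)$. Theorem 3.3 gives problems that take $O(n\log n)$ samples with $\tilde O(n^2)$ bits, but $\Omega(n^{1+\delta/9})$ samples with $n^{2-\delta}$ bits.

For Theorem 3.5, write each shard as a sum of rank-one examples and list those of $A_1$ first. One pass over this list is then two visits. Within the stated memory range, relative error $\epsilon$ requires $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes. Appendix C gives the details.

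**Theoretical comparisons.** The bound of Sharan et al. (2019) separates small from large memory by a factor $\log\log(1/\epsilon)$ and does not involve $\kappa$. Theorem 3.3 gives a polynomial factor at constant accuracy. Theorem 3.5 replaces the structural restriction of Arjevani and Shamir (2015) by a bound on message length. Some such bound is necessary, since $\tilde O(n^2)$ bits can describe a whole shard.

Theorem 3.3 does not settle the conjecture of Sharan et al. in its literal form. Our features come from a Gaussian mixture rather than a single Gaussian, our residual is small but nonzero, and our memory threshold loses a factor $\kappa^3$.

## 4 Conclusion

Nearly quadratic memory is needed to avoid a polynomial dependence on the condition number, both in linear regression and in hypergradient estimation. Limited-memory and stochastic quasi-Newton methods can therefore match the guarantees of full-memory methods only under additional structure. In the sampling model, it remains open whether the exponent $1/3$ can be raised to the exponent $1/2$ of accelerated methods, and whether the bound holds for noiseless Gaussian data.

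## A Outline of appendix

- Appendix B.1 collects Gaussian facts and bounds the condition number of the Gaussian chain.
- Appendix B.2 sketches the proof of Theorem 3.3.
- Appendices B.3 and B.4 prove Theorems 3.3 and 3.5.
- Appendix C derives the complexity consequences.

## B Proof of the results in Section 3.2

### B.1 Results on Gaussian measures

Let $\gamma$ denote the standard Gaussian measure. We use four standard facts.

**(F1)** If $\xi\sim\gamma$ and $\mathcal E$ is an event, then $\|\mathbb E[\xi\mid\mathcal E]\|^2\le2\ln(1/\mathbb P(\mathcal E))$. This follows by applying Jensen's inequality to $\mathbb E[e^{\langle v,\xi\rangle}\mid\mathcal E]$ with $v=\mathbb E[\xi\mid\mathcal E]$.

**(F2)** If $\nu$ has a smooth positive density, then $\mathrm{KL}(\nu\|\gamma)\le\frac12\mathbb E_\nu\|\nabla\ln(d\nu/d\gamma)\|^2$ (Gross, 1975).

**(F3)** If $\nu$ has covariance $\Sigma$, then $\|(I-\Sigma)_+\|_F^2\le4\,\mathrm{KL}(\nu\|\gamma)$, where $(\cdot)_+$ is the positive part. Indeed, Gaussians maximize entropy, so $\mathrm{KL}(\nu\|\gamma)\ge\frac12\sum(\lambda-1-\ln\lambda)$ over the eigenvalues of $\Sigma$. Each summand is nonnegative, and is at least $(1-\lambda)^2/2$ when $\lambda\le1$.

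**(F4)** A standard $w\times w$ Gaussian matrix has norm greater than $3\sqrt w$ with probability at most $e^{-w/2}$ (Davidson and Szarek, 2001).

Consider the Gaussian chain under the hypotheses of Theorem 3.3. Then $\ell$ is large and $w\ge1100\ell^2$. The variable $\|z^j\|^2/w$ is a product of $j$ independent copies of $\chi_w^2/w$. Consequently,

$$\mathbb Ez_i^2=1,\qquad \mathbb Ez_i^4\le3(1+2/w)^\ell\le4,\qquad \mathrm{Var}(\|z^j\|^2/w)\le4\ell/w. \tag{6}$$

**Lemma B.1.** *There is an event $\mathcal G$, determined by $G$ and of probability at least $0.99$, on which*

$$\|z\|^2\ge n/2,\qquad\|u^*-z\|\le64\eta^2\|z\|,$$

*and the condition-number and residual bounds of Theorem 3.3 hold.*

*Proof.* Let $B=I-N$ be the matrix whose rows are the features in (3) with $\xi=0$. Let $\mathbf 1_0$ be the indicator of the sources, and let $P$ project onto layers $0,\dots,\ell-2$. Then

$$nA=B^TB+\sigma^2P,\qquad nd=\mathbf 1_0=B^TBz.$$

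Each nonzero block of $N^k$ is a product $Y$ of $k\le\ell-1$ independent matrices with $N(0,1/w)$ entries. Take an independent $v\sim N(0,I_w)$ and put $p=\lfloor w/\ell\rfloor$. Then $\|Yv\|^2/w$ is a product of $k+1$ independent copies of $\chi^2_w/w$, and

$$\mathbb E(\chi_w^2/w)^p=\prod_{s<p}(1+2s/w)\le e^{p^2/w}.$$

Thus $\mathbb E\|Yv\|^{2p}\le(ew)^p$. Keeping only the top singular direction gives

$$\mathbb E\|Yv\|^{2p}\ge(2p-1)!!\,\mathbb E\|Y\|^{2p}\ge(p/e)^p\,\mathbb E\|Y\|^{2p}.$$

It follows that $\mathbb E\|Y\|^{2p}\le(15\ell)^p$ and $\mathbb P(\|Y\|^2>60\ell)\le4^{-p}$.

The norm of $N^k$ is the largest norm of its blocks, and $B^{-1}=\sum_{k<\ell}N^k$. Combining this with (F4), (6) and Chebyshev's inequality, we obtain

$$\|B^{-1}\|\le8\ell^{3/2},\qquad\|B\|\le4,\qquad\|z\|^2\ge n/2,$$

except with probability $\ell^24^{-p}+\ell e^{-w/2}+16\ell/w\le0.01$. Let $\mathcal G$ be the event that these bounds hold.

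On $\mathcal G$, the spectrum of $nA$ lies in $[1/(64\ell^3),17]$, so the condition number is at most $1088\ell^3\le\kappa$. Moreover, $u^*-z=-\sigma^2(nA)^{-1}Pz$ has norm at most $64\eta^2\|z\|$. Finally, the optimal risk is at most the risk of $z$, which equals

$$\sigma^2\|Pz\|^2/n\le64\eta^2\lambda_{\min}(A)\|z\|^2\le66\eta^2\lambda_{\min}(A)\|u^*\|^2.\qquad\square$$

The distribution in Theorem 3.3 is the Gaussian chain conditioned on $\mathcal G$. All calculations below use the unconditioned law, and we condition only at the end.

### B.2 Proof sketch of Theorem 3.3

Cut the stream into short blocks and record the memory after each block. We measure progress on $z_i$ by how well it can be predicted from these states and *all rows except $g_i$*.

**Step 1: Bounding the information about one row.** Since samples are noisy and states are short, the conditional covariance of a typical row is nearly at least the identity in most directions.

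**Step 2: Passing from one layer to the next.** To predict $z_i$, the preceding layer of $z$ must align with the few exceptional directions. These depend only on the states up to the last appearance of row $i$ and on the rows that shared a block with it. Progress on $z_i$ is therefore at most the progress on the preceding layer at that earlier time, plus a small error. The coefficient in this comparison is exactly one, so errors add across layers.

**Step 3: Combining Steps 1 and 2.** Progress on layer $j$ is essentially bounded by the fraction of paths through layers $1,\dots,j$ whose rows arrived in order. This fraction is small until $\Omega(jn)$ samples have been read.

### B.3 Proof of Theorem 3.3

**Notation.** Fix the seed, and set

$$\theta=10^{-3},\qquad m=\lfloor n/\ell^2\rfloor,\qquad R=\lfloor\theta\ell^3\rfloor.$$

Since $Rm\ge cn\kappa^{1/3}$, we may assume that the algorithm reads exactly $R$ blocks of $m$ samples. Note that $R(m/n)^2\le\theta/\ell$.

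Let $i_t$ and $\xi_t$ be the index and noise of sample $t$. In Lemmas B.2–B.4, the *schedule* $(i_t)$ is fixed. It is independent of $G$.

Let $M_r$ be the state after block $r$, and let $\Pi_r=(M_1,\dots,M_r)$. Given $G$, the probability of a sequence of states factors as

$$\mathbb P(\Pi_r\mid G)=\prod_{s\le r}\varphi_s,\qquad\varphi_s=\mathbb P(M_s\mid M_{s-1},G). \tag{7}$$

For fixed states, $\varphi_s$ depends only on the rows sampled in block $s$. It is a Gaussian average of an indicator, so it is either identically zero or smooth and positive.

For a non-source $i\in I_j$, let $G_{-i}$ denote all rows except $g_i$. Define

$$\omega_i(r)=\mathbb E\big[\mathbb E[z_i\mid\Pi_r,G_{-i}]^2\big],\qquad \Omega_j(r)=\frac1w\sum_{i\in I_j}\omega_i(r),\qquad\Omega_0(r)=1,$$

$$Q_i(r)=\big(I-\mathrm{Cov}(g_i\mid\Pi_r,G_{-i})\big)_+,\qquad D_i=\frac12\sum_{s\le R}\mathbb E\|\nabla_{g_i}\ln\varphi_s\|^2.$$

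Let $\mathcal N_i$ be the set of indices in $I_{j-1}$ that share a block with $i$. Let $n_i$ be the largest number of occurrences of $i$ in one block.

**Lemma B.2.** *For every $r$, we have $\mathbb E\|Q_i(r)\|_F^2\le4D_i$. Moreover,*

$$\sum_i\sqrt{D_i}\le\frac1\sigma\Big(RS\sum_in_i\Big)^{1/2}.$$

*Proof.* By (7), the conditional density of $g_i$ with respect to $\gamma$ is proportional to $\prod_{s\le r}\varphi_s$. Each vector $\nabla_{g_i}\ln\varphi_s$ has mean zero given $(G,\Pi_{s-1})$, because the transition probabilities sum to one. These vectors are therefore orthogonal in $L^2$. By (F2), the expected relative entropy of the conditional law of $g_i$ is at most $D_i$. The first claim follows from (F3).

For $t$ in block $s$, put $\bar\xi_t=\mathbb E[\xi_t\mid G,M_{s-1},M_s]$. Differentiating the Gaussian density gives

$$\nabla_{g_i}\ln\varphi_s=\frac1\sigma\sum_{t\text{ in block }s:\ i_t=i}\bar\xi_t .$$

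Hence $D_i\le\frac{n_i}{2\sigma^2}\sum_{t:i_t=i}\mathbb E\|\bar\xi_t\|^2$.

Now apply (F1) to all the noise in block $s$, conditionally on $(G,M_{s-1})$. Since $M_s$ takes at most $2^S$ values,

$$\sum_{t\text{ in block }s}\mathbb E\|\bar\xi_t\|^2\le2\,\mathbb E\ln(1/\varphi_s)\le2S.$$

Summing over blocks and applying Cauchy–Schwarz proves the second claim. $\square$

**Lemma B.3.** *Let $j\ge1$ and $\mathcal N\subseteq I_j$. Suppose that $0\preceq Q\preceq I$ is a function of $\Pi_r$ and the rows with indices outside $I_j\setminus\mathcal N$. Then*

$$\frac1w\mathbb E\big[(z^j)^TQz^j\big]\le\Omega_j(r)+\frac{|\mathcal N|}w+4\sqrt{\frac{\mathbb E\|Q\|_F^2}{w}}.$$

*Proof.* Write $h=z^j$. Put $v_k=h_k$ for $k\in\mathcal N$, and $v_k=\mathbb E[h_k\mid\Pi_r,G_{-k}]$ for $k\in I_j\setminus\mathcal N$. By (6),

$$\mathbb E\|v\|^2\le w\Omega_j(r)+|\mathcal N|.$$

For $k\notin\mathcal N$, the matrix $Q$ and all coordinates $h_{k'}$ with $k'\ne k$ are functions of $(\Pi_r,G_{-k})$. Therefore

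$$\mathbb E[(h_k-v_k)(Qh)_k]=\mathbb E[Q_{kk}(h_k^2-v_k^2)]\le\mathbb E[Q_{kk}h_k^2].$$

The same upper bound is trivial for $k\in\mathcal N$. Sum over $k$ and use Cauchy–Schwarz with $\mathbb Eh_k^4\le4$. This gives

$$\mathbb E[h^TQh]\le\mathbb E[v^TQh]+2\sqrt{w\,\mathbb E\|Q\|_F^2}.$$

Since $0\preceq Q\preceq I$, we have $v^TQh\le\frac12\|v\|^2+\frac12h^TQh$. Substituting and rearranging proves the lemma. $\square$

Call a path $(k_1,\dots,k_j)\in I_1\times\dots\times I_j$ *completed by block $r$* if there are $1\le r_1\le\dots\le r_j\le r$ such that each $k_s$ is sampled in block $r_s$. Let $\pi_j(r)$ be the fraction of paths completed by block $r$, and set $\pi_0(r)=1$.

**Lemma B.4.** *For all $j$ and $r$,*

$$\Omega_j(r)\le\pi_j(r)+\mathrm{Err},\qquad\text{where}\quad\mathrm{Err}=\frac1w\sum_{i\text{ non-source}}\varepsilon_i,\quad\varepsilon_i=\frac{|\mathcal N_i|}w+8\sqrt{\frac{D_i}w}.$$

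*Proof.* Fix $i\in I_j$ with $j\ge1$. Let $r(i)$ be the last block up to $r$ that contains $i$. If there is no such block, the conditional law of $g_i$ is $\gamma$, and so $\omega_i(r)=0$.

Otherwise, put $h=z^{j-1}$ and $\Sigma=\mathrm{Cov}(g_i\mid\Pi_r,G_{-i})$. The vector $h$ is a function of $G_{-i}$, so the conditional variance of $z_i$ is $h^T\Sigma h/w$. Also, $\mathbb Ez_i^2=\mathbb E\|h\|^2/w$. Hence

$$\omega_i(r)=\frac1w\mathbb E[h^T(I-\Sigma)h]\le\frac1w\mathbb E[h^TQ_i(r)h].$$

In the conditional density of $g_i$, all factors of (7) from blocks that do not contain $i$ cancel. Thus $Q_i(r)$ depends only on $\Pi_{r(i)}$ and the rows that share a block with $i$.

For $j\ge2$, apply Lemma B.3 to layer $j-1$ at time $r(i)$, with $\mathcal N=\mathcal N_i$. Together with Lemma B.2, this yields

$$\omega_i(r)\le\Omega_{j-1}(r(i))+\varepsilon_i. \tag{8}$$

For $j=1$, inequality (8) holds because $\omega_i(r)\le1$.

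The path fractions satisfy

$$\pi_j(r)=\frac1w\sum_{i\in I_j\text{ sampled by block }r}\pi_{j-1}(r(i)).$$

Averaging (8) and inducting on $j$ therefore gives $\Omega_j(r)\le\pi_j(r)+\frac1w\sum_{i\in I_1\cup\dots\cup I_j}\varepsilon_i$. $\square$

**Proof of part (i).** We now also average over the schedule.

Two distinct indices share a block with probability at most $R(m/n)^2$. Hence $\mathbb E|\mathcal N_i|/w\le\theta/\ell$. Counting pairs of occurrences of $i$ within a block gives $\mathbb En_i\le1+R(m/n)^2\le2$. By Lemma B.2 and $w\ge n/(2\ell)$,

$$\mathbb E\,\mathrm{Err}\le\theta+\frac{8\sqrt{2nRS}}{\sigma w^{3/2}}\le\theta+32\sqrt{\frac{\ell^9S}{\eta^2n^2}}. \tag{9}$$

The indices of a path are distinct. A union bound over their blocks and positions gives

$$\mathbb E\pi_j(R)\le\binom{R+j-1}{j}\Big(\frac mn\Big)^j\le\Big(\frac{e(\theta\ell+1)}j\Big)^j.$$

This is at most $2^{-j}$ when $j\ge6(\theta\ell+1)$. Since $\pi_j\le1$ always,

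$$\sum_{j\ge1}\mathbb E\pi_j(R)\le6\theta\ell+7. \tag{10}$$

Let $v=\hat u/\|\hat u\|$, with $v=0$ if $\hat u=0$. Let $Q^j$ be the projection onto the span of $v^j$. There are at most $2w$ sources, so Cauchy–Schwarz gives

$$\langle v,z\rangle^2\le2w+\sum_{j\ge1}(z^j)^TQ^jz^j.$$

Each $Q^j$ is a function of $\Pi_R$ with $\|Q^j\|_F\le1$. Apply Lemma B.3 with $\mathcal N=\emptyset$, followed by Lemma B.4, (9) and (10):

$$\frac1n\mathbb E\langle v,z\rangle^2\le7\theta+\frac9\ell+\frac4{\sqrt w}+32\sqrt{\frac{\ell^9S}{\eta^2n^2}}\le\frac1{100}.$$

The last inequality uses $\kappa\ge C$ and $S\le c\eta^2n^2/\kappa^3$.

Suppose that $\mathcal G$ holds and $\|\hat u-u^*\|\le\frac12\|u^*\|$. Lemma B.1 gives $\|\hat u-z\|\le0.51\|z\|$. Consequently,

$$\langle v,z\rangle^2\ge(1-0.51^2)\|z\|^2\ge n/4.$$

By Markov's inequality, this has probability at most $0.04$. Its probability conditional on $\mathcal G$ is therefore less than $0.1$. The bound holds for every seed, which proves (i). $\square$

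**Proof of part (ii).** Read $T=\lceil n\ln\sigma^{-2}\rceil$ samples. The index of a sample is the last nonzero coordinate of $a$.

For each non-source $i$, take the first observed $g_i+\sigma\xi$. Round its coordinates independently and without bias to the grid $\sigma\mathbb Z$, and store the result as $\tilde g_i$. Put $\tilde g_i=0$ if $i$ is never seen. Output the vector $\hat z$ obtained from (4) with $\tilde g_i$ in place of $g_i$.

Fix the schedule, and let $\nu_j$ be the fraction of unseen rows in layer $j$. For a seen row, conditionally on $g_i$, the coordinates of $\tilde g_i-g_i$ are independent and centered, with variance at most $2\sigma^2$. Thus $\mathbb E\|\hat z^j\|^2/w\le(1+2\sigma^2)^j\le2$, and

$$\frac1w\mathbb E\|\hat z^j-z^j\|^2\le\frac1w\mathbb E\|\hat z^{j-1}-z^{j-1}\|^2+\nu_j+4\sigma^2.$$

Since $\mathbb E\nu_j\le e^{-T/n}\le\sigma^2$, we obtain $\mathbb E\|\hat z-z\|^2\le5\eta^2n/\ell^2$. Hence $\|\hat z-z\|\le5\eta\sqrt n$, except with probability at most $1/(5\ell^2)$. On $\mathcal G$, this implies $\|\hat z-u^*\|\le8\eta\|u^*\|$.

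Finally, abort if a stored entry exceeds $n$ in absolute value, which has probability less than $0.01$. The algorithm then uses $O(n^2\log(n/\eta))$ bits. Conditional on $\mathcal G$, it fails with probability less than $0.1$. $\square$

### B.4 Proof of Theorem 3.5

Write $P_W$ for the orthogonal projection onto $W$. A *$K$-frame* is a $w\times K$ matrix with orthonormal columns. In this subsection, set

$$\Delta=\frac1{3\ell},\quad k=\Big\lfloor\frac{w\Delta^2}8\Big\rfloor,\quad K=\Big\lceil\frac{8(S_0+k)}k\Big\rceil,\quad\lambda=\frac{Kk}4,\quad R=\Big\lfloor\frac kK\Big\rfloor.$$

The hypotheses imply $n\ge T^7/c$, so $k=\Theta(n/T^3)$. For small $c$, they also give $72\ell S(S_0+k)\le k^3$. Since $K\le9(S_0+k)/k$, it follows that $K\ell S\le k^2/8$. Using $S\ge k$, we obtain

$$k\ge8\ell K,\qquad\lambda\ge2(S_0+k),\qquad\lambda R\ge k^2/8\ge TKS+\lambda. \tag{11}$$

**Lemma B.5.** *Let $Z$ be a uniform $K$-frame in a subspace of $\mathbb R^w$ of codimension at most $k$. If $\dim W\le k$, then*

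$$\mathbb P\big(\|P_WZ\|_F>\Delta\sqrt K\big)\le e^{-2\lambda}.$$

*Proof.* Given the earlier columns, each column $\zeta$ is uniform on the unit sphere of a subspace of dimension $w'\ge w/2$. Let $g$ be standard Gaussian in that subspace. Jensen's inequality, applied to its squared radius, gives

$$\mathbb E\exp\Big(\frac w8\|P_W\zeta\|^2\Big)\le\mathbb E\exp\Big(\frac w{8w'}\|P_Wg\|^2\Big)\le2^{k/2}.$$

Multiplying over columns and applying Markov's inequality bounds the probability by $\exp(Kk/2-Kw\Delta^2/8)\le e^{-Kk/2}$. $\square$

**Lemma B.6.** *Let $\nu$ be a distribution on pairs $(X,W)$, where $X$ is a $K$-frame and $\dim W\le k$. Suppose that $\nu(\|P_VX\|_F>a)\le\vartheta$ for every fixed $V$ of dimension at most $k$. Define*

$$p(U)=\nu\big(\|P_WUX\|_F>a+\Delta\sqrt K\big).$$

*Then the set $\mathcal B=\{U:p(U)>\vartheta+e^{-\lambda}\}$ has Haar measure at most $e^{-\lambda R}$.*

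*Proof.* Draw independent pairs $(X^s,W^s)\sim\nu$ for $s=1,\dots,R$, and an independent Haar matrix $U$. Let $V^s$ be the span of the columns of $X^1,\dots,X^{s-1}$, so that $\dim V^s\le k$. Let $\mathcal E_s$ be the event

$$\|P_{V^s}X^s\|_F\le a\qquad\text{and}\qquad\|P_{W^s}UX^s\|_F>a+\Delta\sqrt K.$$

We estimate the probability of $\bigcap_s\mathcal E_s$ in two ways.

First fix $U\in\mathcal B$. Given the earlier pairs, $\mathcal E_s$ has probability at least $p(U)-\vartheta\ge e^{-\lambda}$. The intersection therefore has probability at least $\mathrm{Haar}(\mathcal B)\,e^{-\lambda R}$.

Next fix the pairs and condition on the restriction of $U$ to $V^s$. This restriction determines $\mathcal E_1,\dots,\mathcal E_{s-1}$. By the triangle inequality, $\mathcal E_s$ requires

$$\|P_{W^s}U(I-P_{V^s})X^s\|_F>\Delta\sqrt K.$$

Write $(I-P_{V^s})X^s=YL$, where $Y$ is a $K$-frame orthogonal to $V^s$ and $\|L\|\le1$. Conditionally, $UY$ is a uniform frame in $(UV^s)^\perp$. Lemma B.5 bounds the conditional probability of $\mathcal E_s$ by $e^{-2\lambda}$. The intersection thus has probability at most $e^{-2\lambda R}$.

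Comparing the two estimates proves the lemma. $\square$

**Proof of the theorem.** Call a run successful if $\|\hat u-u^*\|<\frac12q^{T+1}\|u^*\|$. Suppose that success has probability greater than $1/2$, and fix a seed for which this holds.

*Step 1: Removing the record.* Run $K$ copies of the algorithm in parallel on the same shards. Their right-hand sides are the columns of an independent uniform $K$-frame $X_0$. All copies use the same record, because it is computed before $d$ is revealed.

The expected fraction of successes exceeds $1/2$. Thus at least $K/4$ copies succeed with probability at least $1/3$. By averaging, we can fix $X_0$ and hard-wire one value of the record so that

$$\mathbb P(\text{at least }K/4\text{ copies succeed})\ge2^{-S_0}/3. \tag{12}$$

The probability in (12) is over independent Haar matrices $U_j$. The resulting algorithm has no record, and its messages $M_1,\dots,M_T$ have $KS$ bits each. Let $M_t$ be empty for $t>T$.

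*Step 2: The next frame is unpredictable.* Put $X_j=U_jX_{j-1}$, and define

$$\mathcal H_j=(M_1,X_1,\dots,M_{j-1},X_{j-1}),$$

$$\vartheta_j=\sup_{\dim V\le k}\mathbb P\big(\|P_VX_j\|_F>j\Delta\sqrt K\ \big|\ \mathcal H_j\big).$$

The inequality inside the probability is strict, so the supremum can be taken over a countable dense family of subspaces. Hence $\vartheta_j$ is measurable and has measurable approximate maximizers. We claim that

$$\mathbb E\vartheta_j\le2je^{-\lambda}. \tag{13}$$

For $j=1$, this follows from Lemma B.5.

For the induction, note that each entry of $\mathcal H_j$ is a function of the earlier entries and one shard. The shards are initially independent, so they remain independent given $\mathcal H_j$.

Let $W$ be any subspace of dimension at most $k$ determined by $\mathcal H_{j+1}$. Given $\mathcal H_j$, the pair $(X_j,W)$ is a function of the shard containing $U_j$. It is therefore conditionally independent of $U_{j+1}$.

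Apply Lemma B.6 to the conditional law of $(X_j,W)$, with $a=j\Delta\sqrt K$ and $\vartheta=\vartheta_j$. Let $\mathcal B(\mathcal H_j)$ be the resulting exceptional set. Then

$$\mathbb P\big(\|P_WX_{j+1}\|_F>(j+1)\Delta\sqrt K\big)\le\mathbb E\vartheta_j+e^{-\lambda}+\mathbb P\big(U_{j+1}\in\mathcal B(\mathcal H_j)\big).$$

The matrix $U_{j+1}$ is independent of $X_1,\dots,X_{j-1}$, and the messages take at most $2^{TKS}$ values in total. A union bound over these values shows that the last term is at most $2^{TKS}e^{-\lambda R}$. By (11), this is at most $e^{-\lambda}$. Taking the supremum over $W$ proves (13).

*Step 3: Success predicts a frame.* Let $W_j$ be the span of the $j$th layers of the $K$ outputs. For $T<j<\ell$, this space is determined by $\mathcal H_j$ and has dimension at most $k$.

Let $\rho_j$ be probability weights proportional to $q^{2j}$ on $T<j<\ell$. Since $\ell=2T+2$,

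$$\sum_{T<j<\ell}q^{2j}\ge\frac12q^{2T+2}\sum_{0\le j<\ell}q^{2j}.$$

By (5), the squared error of copy $s$ on layer $j$ is at least $\alpha^2q^{2j}(1-\|P_{W_j}X_je_s\|^2)$. Its success therefore implies

$$\sum_{T<j<\ell}\rho_j\|P_{W_j}X_je_s\|^2>\frac12.$$

If at least $K/4$ copies succeed, then some $j>T$ satisfies $\|P_{W_j}X_j\|_F^2>K/8>j^2\Delta^2K$. By (13) and (11), this event has probability at most

$$\ell^2e^{-\lambda}\le\ell^2e^{-2S_0-2k}<2^{-S_0}/3.$$

This contradicts (12). $\square$

## C Complexity and theoretical discussion

**Corollary C.1.** *Fix $\delta\in(0,1)$. For large $n$, there is a distribution over stochastic bilevel problems (2) on which finding $x$ with $\|\nabla\Phi(x)\|\le\frac12\|\nabla\Phi(0)\|$, with probability at least $1/2$:*

- *requires $\Omega(n^{1+\delta/9})$ samples with $n^{2-\delta}$ bits of memory;*
- *takes $O(n\log n)$ samples with $O(n^2\log n)$ bits of memory.*

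*Proof.* Apply Theorem 3.3 with $\eta=1/100$ and $\kappa=(c\eta^2n^\delta)^{1/3}$, and use $\nabla\Phi(x)=x+u^*$. $\square$

**Corollary C.2.** *Let $\kappa\ge9$ and $\beta\ge\log_2\kappa$. Suppose that a method retains $S_0$ bits from an arbitrary computation on the LL problem. It then receives $d$ and makes $k$ adaptive Hessian-vector queries at unit vectors, with unlimited working memory. Each answer is accurate to $2^{-\beta}$ in every entry. If*

$$S_0+n\le\frac{c\,n^2}{\beta(k+1)^{10}},$$

*then, for some problem (2) with $I\preceq A\preceq\kappa I$ and some admissible rounding, its estimate of $\nabla\Phi(0)$ has relative error at least $\frac12q^{k+2}$ with probability at least $1/2$.*

*Proof.* Answer a query $v$ by adding rounded values of $A_1v$ and $A_2v$. Each visit completes the current answer, computes the next query, and supplies its own part of the next answer. This simulates the method with $T=k+1$ messages of $S=O(n\beta)$ bits. Its working memory can be reconstructed from the record and the messages. Theorem 3.5 now applies. $\square$

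Corollary C.2 concerns a right-hand side that the retained information has not seen. It does not rule out gains from warm starts when successive right-hand sides are close.

Finally, $\ln(1/q)\le3/\sqrt\kappa$ for $\kappa\ge9$. Under the hypotheses of Theorem 3.5, reaching relative error below $\epsilon$ with probability greater than $1/2$ therefore requires

$$T\ge\frac{\sqrt\kappa}3\ln\frac1{2\epsilon}-1.$$

By Remark 3.6, this order is optimal.
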